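# Switched max-plus linear-dual inequalities with large lots: makespan computation at a cost independent of the number of jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow shops with time-window constraints can be described by switched max-plus linear-dual inequalities (SLDIs). For $K$ jobs with $n$ events each, Zorzenon, Zaiets and Raisch gave a formula that decides feasibility and returns the makespan in $O(Kn^3)$ operations. We prove a closed formula for lots of identical jobs, or of identical batches, whose deterministic evaluation costs as much as $O(\log n)$ max-plus matrix products, whatever the lot size. With current product algorithms, an entire lot is thus handled in truly subcubic time. To our knowledge, this is new even for the powers of a single max-plus matrix. We also compute the largest feasible lot in $O(n^3\log^2 n)$ operations, independently of the numerical data.

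## 1. Introduction

Many plants make few kinds of products in large quantities. Identical items form batches, identical batches form lots, and a plan for thousands of items fits in a few lines. When waiting times are limited, as in food processing or electroplating, such a plan is still hard to evaluate. Upper bounds propagate delays from later jobs to earlier ones, and a lot may be infeasible merely because it is too long.

Zorzenon, Zaiets and Raisch [1] modeled these systems by SLDIs. Their main theorem decides the feasibility of a sequence of $K$ jobs, and gives its makespan, in $O(Kn^3)$ operations, where $n$ is the number of events per job. In this paper, we replace $K$ by the length of the plan. Let $O(n^\theta)$ be the cost of a max-plus matrix product. We show that:

- a plan written with $g$ concatenations and repetitions, nested in any way, can be evaluated in $O(gn^\theta\log n)$ operations;
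- once each mode has been preprocessed, a plan of $J$ lots takes $(Jn^2)^{1+o(1)}$ operations with a randomized algorithm;
- the largest feasible lot of a mode can be found in $O(n^3\log^2n)$ operations, and its finiteness decided in $O(n^\theta\log n)$.

The data are arbitrary reals. No irreducibility, periodic regime or long-run feasibility is assumed.

Some improvements on $O(Kn^3)$ already follow from the literature. The shortest path algorithm of Hair, Li, Li and Zhang [2] gives $(Kn^2)^{1+o(1)}$. In program verification, a lot is a power of a difference bounds relation, and repeated squaring evaluates it at the cost of $O(\log K)$ products (see [3] and [4, Lemma 1]). The closest work is that of Konečný [4]. For integer data, he reduced these powers to two boundary layers and two one-directional relations, and described the latter by $O(n^8)$ classes of paths. One-directional relations amount to powers of a max-plus matrix, for which periodic expansions are known [5, 6]; see also [7]. Nishida [8] computes such an expansion in $O(n^3)$ operations, and faster for sparse matrices.

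For the largest lot, Zorzenon, Balun and Raisch [9] gave a pseudo-polynomial algorithm and asked for a polynomial one. Their upper bound, combined with repeated squaring, gives a number of operations that still grows with the bit length of the data. They decided finiteness in $O(n^9)$ operations, and $O(n^7)$ is reported in [10].

We borrow the boundary-layer reduction from [4], and give a short proof of the version we need. We also use the circuit exchange argument of Hartmann and Arguelles [11], the hierarchy of hitting sets of Karczmarz and Sankowski [12], and Megiddo's parametric search [13]. Two ingredients are new. The first is a factorization of all large matrix powers that can be found with $O(\log n)$ products. The second is an affine relaxation that locates the first infeasible lot size to within $O(n)$ jobs.

Section 2 fixes the tools, and Section 3 states the results. Section 4 applies them to the bakery of [1] and compares methods, and Section 5 concludes. The theorems are proven in the Appendix.

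**Notation.** We write $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$, $[\![a,b]\!]=\{a,\dots,b\}$ and $A^\sharp=-A^\top$. Throughout, $n\ge2$ and
$$D=n^2,\qquad T=4n^2,\qquad h=D+T.$$

## 2. Preliminaries

### 2.1 Max-plus algebra

For matrices over $\mathbb R_{\max}$, $\oplus$ is the entrywise maximum, $\preceq$ is the entrywise order, and $(AB)_{ij}=\max_k(A_{ik}+B_{kj})$. The neutral matrices for sum and product are $\mathcal E$ and $E_\otimes$, and $A^*=\bigoplus_{i\ge0}A^i$. Expressions in scalars are in standard algebra.

We count arithmetic operations, comparisons and integer divisions at unit cost. Fix $\theta\in(2,3]$ such that an $n\times n$ product, with a maximizing index for each finite entry, can be computed deterministically in $O(n^\theta)$ operations. The definition of the product gives $\theta=3$. Following Alman and Vassilevska Williams [14], deterministic algorithms with $\theta<3$ for real entries were given in [15, 16]. The algorithm of [16, Theorem 1.1] selects an optimal index for every entry and allows $\theta=2.994$. Entries $-\infty$ can be simulated by a sufficiently negative number.

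### 2.2 Precedence graphs

The graph $\mathcal G(A)$ has an arc from $j$ to $i$ of weight $A_{ij}$ whenever $A_{ij}$ is finite. Paths may repeat nodes, and $|\rho|$ is the number of arcs of a path $\rho$. The mean of a circuit is its weight divided by its length. The class of graphs without circuits of positive weight is $\Gamma$. By the usual recursion on $2\times2$ block matrices, $O(n^\theta)$ operations suffice to test $\mathcal G(A)\in\Gamma$ and, if it holds, to compute $A^*$.

**Proposition 1** ([17]). *The inequality $Ax\preceq x$ has a real solution if and only if $\mathcal G(A)\in\Gamma$. In that case, the infimum of $x_i-x_j$ over its solutions is $(A^*)_{ij}$, the largest weight of a path from $j$ to $i$.*

A *block* is a matrix
$$R=\begin{bmatrix}R_{00}&R_{01}\\R_{10}&R_{11}\end{bmatrix}\in\mathbb R_{\max}^{2n\times2n}.$$
The *chain* $R_1\circ\dots\circ R_q$ is a graph with *levels* $0,\dots,q$, each a copy of $[\![1,n]\!]$. It is obtained by placing $\mathcal G(R_k)$ on levels $k-1$ and $k$, keeping the heavier of any two parallel arcs. The chain of $q$ copies of $R$ is $R^{\circ q}$.

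A chain is *consistent* if it belongs to $\Gamma$. Its *transfer matrix* $\langle\cdot\rangle$ is then the block of largest path weights among the nodes of its first and last levels. Two chains are *equivalent* ($\equiv$) if both are inconsistent, or both are consistent with the same transfer matrix.

Replacing a subchain by an equivalent one yields an equivalent chain, as one sees by cutting paths at the two end levels of the subchain. In particular, a consistent subchain can be replaced by its transfer matrix. Hence two blocks can be merged in $O(n^\theta)$ operations, and $R^{\circ q}$ can be evaluated with $O(\log q)$ merges.

## 3. Lot production in the max-plus algebra

### 3.1 SLDIs as chains

Let $v=v_1\cdots v_K$ be a sequence of modes, and let $x(k)\in\mathbb R^n$ collect the event times of job $k$. The SLDIs of [1] require, for all $i,j$,
$$(A^0_{v_k})_{ij}\le x_i(k)-x_j(k)\le(B^0_{v_k})_{ij}\qquad(k\le K),$$
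$$(A^1_{v_k})_{ij}\le x_i(k+1)-x_j(k)\le(B^1_{v_k})_{ij}\qquad(k<K),$$
where lower bounds may be $-\infty$ and upper bounds $+\infty$. The sequence is *feasible* if a solution exists. Its *makespan* is the infimum of $x_n(K)-x_1(1)$.

For a mode $a$, put $C_a=A^0_a\oplus B^{0\sharp}_a$, $I_a=A^1_a$, $P_a=B^{1\sharp}_a$, and
$$R_a=\begin{bmatrix}C_a&P_a\\I_a&\mathcal E\end{bmatrix},\qquad \hat R_a=\begin{bmatrix}C_a&\mathcal E\\E_\otimes&\mathcal E\end{bmatrix}.$$
By Proposition 1, $v$ is feasible exactly when the chain
$$R_{v_1}\circ\dots\circ R_{v_{K-1}}\circ\hat R_{v_K}\tag{1}$$
is consistent. The makespan is then entry $(2n,1)$ of its transfer matrix. The last level of (1) only copies the last job.

A *lot description* has the form $v=a_1^{q_1}\cdots a_J^{q_J}$. More generally, a *nested description* is a list of $g$ rules, the last of which defines $v$. Each rule defines a sequence as a single mode, as the concatenation of two earlier sequences, or as the $q$-fold repetition of an earlier sequence, for any $q\geq1$.

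### 3.2 Powers of a matrix

A *circuit selection* for $A\in\mathbb R_{\max}^{n\times n}$ assigns to some nodes $u$ an elementary circuit $c_u$ of $\mathcal G(A)$ starting at $u$. Let $\ell_u$ and $\mu_u$ be its length and mean. Let $c_u(r)$ be the node reached after $r$ arcs, and $w_u(r)$ the weight of those arcs. For $t\ge0$, define $S(t)$ by
$$S(t)_{c_u(r),\,u}=w_u(r)+(t-r)\mu_u,\qquad r=t\bmod\ell_u,\tag{2}$$
with all other entries $-\infty$. Thus $S(t)$ has at most one finite entry per column, which records $t$ steps along $c_u$.

**Theorem 2.** *For every $A\in\mathbb R_{\max}^{n\times n}$, a circuit selection such that*
$$A^{2T+t}=A^T\,S(t)\,A^T\qquad\text{for all integers }t\ge0$$
*can be computed deterministically in $O(n^\theta\log n)$ operations.*

Here $A^T$ is the $T$th power of $A$. After this computation, every power beyond $2T$ costs one product.

### 3.3 Makespan computation

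Call a block *balanced* if it has the form
$$R=\begin{bmatrix}C&P\\I&C\end{bmatrix}.$$
The next formula joins the two ends of a long lot by at most $2n$ arcs.

**Theorem 3.** *Let $R$ be balanced, let $R^{\circ D}$ be consistent, and put $X=\langle R^{\circ D}\rangle_{00}$. Let $S_\uparrow(t)$ and $S_\downarrow(t)$ be given by Theorem 2 for $F_\uparrow=XI$ and $F_\downarrow=PX$. Then, for every integer $t\ge1$,*
$$R^{\circ(2h+t)}\ \equiv\ R^{\circ h}\circ\begin{bmatrix}X&S_\downarrow(t)\\S_\uparrow(t)&\mathcal E\end{bmatrix}\circ R^{\circ h}.\tag{3}$$

Formula (3) also covers the values of $t$ for which the lot is infeasible. It leads to our main result.

**Theorem 4.**

*(a) Given a nested description of $v$ with $g$ rules, feasibility and makespan can be determined deterministically in $O(gn^\theta\log n)$ operations.*

*(b) After a deterministic preprocessing of $O(n^\theta\log n)$ operations per mode, any description with $J$ lots can be converted, in $O(Jn^2\log n)$ operations, into a chain of $O(J\log n)$ blocks equivalent to (1). Feasibility and makespan can then be determined, with high probability, in $(Jn^2)^{1+o(1)}$ operations.*

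**Remark 5.** A large lot size enters (3) only through at most $2n$ divisions by integers not exceeding $n$, and as many multiplications. The finite entries of the resulting blocks are path weights of the original graph, so the method does not rely on artificially long numbers.

**Remark 6.** A single lot is already as hard as finding a maximum-weight triangle. We adapt the counting device of [18]. Given real $N\times N$ arrays $\alpha,\beta,\gamma$, number the nodes
$$p_1,\dots,p_N,\ y_1,\dots,y_N,\ z_1,\dots,z_N,\ s_1,\dots,s_N$$
from $1$ to $n=4N$. Give value $0$ to arcs $p_i\to p_{i+1}$ and $s_i\to s_{i+1}$. Give values $\alpha_{ij},\beta_{jk},\gamma_{ki}$ to arcs $p_i\to y_j$, $y_j\to z_k$, $z_k\to s_i$. The paths of length $N+2$ from $p_1$ to $s_N$ correspond exactly to the triples $(i,j,k)$.

Take $\Lambda$ larger than six times every absolute value. For each arc $u\to u'$, let $I_{u'u}$ be its value plus $\Lambda(u'-u+1)$. Add the flow shop constraints $I_{uu}=C_{u+1,u}=0$, and set all other entries of $C,I,P$ to $-\infty$. For $K=N+3$, a path from the first event to the last weighs $\Lambda(5N+1)$, plus its values, minus $\Lambda$ for each added arc it uses. At most three of its values are nonzero, so the makespan is
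$$\Lambda(5N+1)+\max_{i,j,k}(\alpha_{ij}+\beta_{jk}+\gamma_{ki}).$$
An almost quadratic preprocessing in Theorem 4(b) would therefore give an almost quadratic algorithm for the triangle problem.

### 3.4 The largest feasible lot

For a mode $a$, let $K_{\max}$ be the supremum of the $K$ for which $a^K$ is feasible, or $0$ if there is none. For P-time event graphs, this is the maximum number of firings before a constraint is violated, and $K_{\max}=\infty$ is called weak consistency [9].

**Theorem 7.** *Whether $K_{\max}=\infty$ can be decided in $O(n^\theta\log n)$ operations. The exact value of $K_{\max}$ can be computed with $O(n^3\log^2n)$ operations and at most one rounding of a real number. Both algorithms are deterministic.*

## 4. Case study

### 4.1 The bakery shop

The shop of [1] has $M$ machines and $J$ product types, with $n=2M$. Suppose that type $j$ is made in $\beta_j$ batches of capacity $\kappa_j$, the last of which holds $r_j$ products. In the modes of [1], its sequence is
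$$(\mathsf a_j^{\kappa_j-1}\mathsf b_j)^{\beta_j-1}\,\mathsf a_j^{r_j-1}\,\mathsf c_j.$$
This needs a constant number of rules. By the proof of Theorem 4(a), the transfer matrix of each type, in final or non-final position, costs $O(M^\theta\log M)$ operations.

The tree of partial orderings of the types has $O(J!)$ nodes, and each requires one merge. An exhaustive search therefore costs
$$O\big((J\log M+J!)M^\theta\big),$$
compared with $O((K+J!J)M^3)$ in [1]. The latter bound requires the absence of upper bounds between jobs of different types. Ours does not.

### 4.2 Comparison with other techniques

For one lot of $K$ jobs with dense matrices, the bounds are as follows.

| Method | Operations |
|---|---|
| Formula of [1] | $O(Kn^3)$ |
| Shortest paths [2], randomized | $(Kn^2)^{1+o(1)}$ |
| Repeated squaring [3], with fast products | $O(n^\theta\log K)$ |
| Closed form [4], integer data | polynomial, with $O(n^8)$ path classes |
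| Expansion [8], only for $P=\mathcal E$ and large $K$ | $O(n^3)$ |
| Theorem 4(a) | $O(n^\theta\log n)$ |
| Theorem 4(b), each further $K$, randomized | $n^{2+o(1)}$ |

One could combine [4] with [8] to obtain a roughly cubic bound independent of $K$. Theorem 2 is what brings the cost below cubic.

These gains are asymptotic, and we report no experiments. Theorem 4(a) improves on repeated squaring when $K$ is superpolynomial in $n$. In the instance of [1], with $n=14$ and $K=975$, all lots are shorter than $2h$, so the algorithm uses only squaring and merging. The subcubic products are of theoretical interest. With $\theta=3$, our deterministic algorithms use only elementary routines.

## 5. Conclusions and future work

For repetitive production with time windows, the number of operations needed for feasibility and makespan depends on the length of the plan and on the number of events per job, but not on the quantities. The largest feasible lot can likewise be computed at a cost that depends only on $n$.

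The search for the best job order is still exhaustive. It also remains open whether a constant number of products per lot suffices, and whether (3) extends to shops with parallel machines.

## Appendix

We begin with a lemma that adapts the hitting sets of [12] to paths of prescribed length.

**Lemma 8.** *Given $A\in\mathbb R_{\max}^{n\times n}$, one can compute in $O(n^\theta\log n)$ operations a family $\mathcal C$ of elementary circuits of $\mathcal G(A)$, of total length $O(n^2\log^2n)$, with the following property. For every path of length at least $4n$, some path with the same ends, the same length and no smaller weight contains a member of $\mathcal C$ as a contiguous subpath.*

*Proof.* Let $L=\lceil\log_2n\rceil$. Compute $A^{2^j}$ for $j\le L$ by squaring, and store the maximizing indices. They determine a heaviest path $\pi_j(u,u')$ of length $2^j$ from $u$ to $u'$, whenever one exists. It can be listed in $O(2^j)$ operations.

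Start with $H_0=[\![1,n]\!]$. At stage $j=0,\dots,L$, list all paths $\pi_j(u,u')$ with $u\in H_j$. If a listed path repeats a node, add to $\mathcal C$ the elementary circuit closed by its first repetition. At stage $L$, this happens for every listed path.

For $j<L$, the remaining paths number at most $n^2$, and each has more than $2^j$ distinct nodes. Construct a set $H_{j+1}$ meeting all of them by repeatedly choosing a node that lies on the most paths not yet met. Each choice meets at least a fraction $2^j/n$ of those paths. Hence $|H_{j+1}|=O(n2^{-j}\log n)$.

The paths listed at any stage therefore have total length $O(n^2\log n)$. With one counter and one incidence list per node, the greedy construction has the same cost. All stages together take $O(n^2\log^2n)$ operations, which is absorbed because $\theta>2$.

Now take a path of length at least $4n$, and put $p_0=0$. Suppose that its node at position $p_j$ belongs to $H_j$. Replace the next $2^j$ arcs by the listed path with the same ends; the weight does not decrease. If the listed path contains a member of $\mathcal C$, stop. Otherwise, it meets $H_{j+1}$ at a position $p_{j+1}\le p_j+2^j$, and we continue from there. The process stops by stage $L$. It stays within the path, because $p_j+2^j<2^{L+1}<4n$. ∎

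*Proof of Theorem 2.* For each node $u$ lying on a member of $\mathcal C$, let $c_u$ be such a member of largest mean, rotated to start at $u$. Call these nodes *selected*. Since $S(t)\preceq A^t$, we have $A^TS(t)A^T\preceq A^{2T+t}$.

For the converse, fix a finite entry $(A^{2T+t})_{ij}$. Call a path *optimal* if it goes from $j$ to $i$, has length $2T+t$ and attains this entry. By Lemma 8, some optimal path visits a selected node. Let $\mu$ be the maximum of $\mu_u$ over all selected nodes on all optimal paths.

*Claim.* Suppose that $\alpha\,c_u^r\,\beta$ is optimal, with $r\geq0$ and $\mu_u=\mu$. If $|\beta|\ge T$, there is an optimal path $\alpha\,c_u^{r'}\beta'$ with $|\beta'|<|\beta|$. Likewise, if $|\alpha|\geq T$, then $\alpha$ can be shortened with $\beta$ unchanged.

Since $T\ge4n\ell_u$, the path $\beta$ contains $\ell_u$ non-overlapping subpaths of length $4n$. Apply Lemma 8 to each. The whole path remains optimal, and its final part now contains $\ell_u$ non-overlapping circuits from $\mathcal C$. Their nodes are selected and lie on an optimal path, so their means are at most $\mu$.

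By the pigeonhole principle on partial sums, a nonempty subfamily of these circuits has total length divisible by $\ell_u$. Delete it, and restore the length by inserting copies of $c_u$. The weight does not decrease. The argument for $\alpha$ is identical, and the claim follows.

Start from an optimal path through a node $u$ with $\mu_u=\mu$, and apply the claim until $|\alpha|,|\beta|<T$. The node $u'$ at position $T$ then lies on $c_u$. Thus $u'$ is selected and $\mu_{u'}\ge\mu$, which forces $\mu_{u'}=\mu$.

Split the path at position $T$, and apply the claim at $u'$, now to the final part only. We obtain an optimal path $\alpha' c_{u'}^{r}\beta'$ with $|\alpha'|=T$ and $|\beta'|<T$. Its $t$ arcs after position $T$ follow $c_{u'}$. Its weight is therefore at most $(A^TS(t)A^T)_{ij}$. ∎

We turn to a balanced block $R$. Extend its chain periodically to all integer levels, and let $\mathcal G[a,b]$ be the part on levels $a,\dots,b$. Translating a path by a number of levels preserves its weight.

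An *upper excursion* is a path that starts and ends on the same level and never goes below it. Its *height* is its highest level minus its lowest. *Lower excursions* are defined symmetrically. Thus $X$ contains the largest weights of upper excursions of height at most $D$.

A path in $\mathcal G[0,q]$ is *tame* if its subpaths satisfy two conditions:

- every upper excursion that stays on levels at most $q-D$ has height at most $D$;
- every lower excursion that stays on levels at least $D$ has height at most $D$.

The pumping step in the next proof is the one used in [4].

**Lemma 9.** *If $\mathcal G[0,q]\in\Gamma$, any two nodes joined by a path are joined by a tame heaviest path. Otherwise, there is a circuit of positive weight that is tame from every starting point.*

*Proof.* In the first case, choose a heaviest path $\rho$ with the fewest arcs. Suppose that it contains an upper excursion of height greater than $D$, with highest level $m\le q-D$. Fix a visit of this excursion to level $m$.

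For each $z\in[\![m-D,m]\!]$, consider the last visit to level $z$ not after the fixed visit, and the first one not before it. Their node indices form a pair in $[\![1,n]\!]^2$. There are $n^2+1$ values of $z$, so two levels $z<z'$ give the same pair $(i,j)$. Therefore
$$\rho=\eta\,\gamma\,\zeta\,\gamma'\,\eta',$$
where $\gamma$ goes from node $i$ on level $z$ to node $i$ on level $z'$, and $\gamma'$ goes from node $j$ on level $z'$ to node $j$ on level $z$. The subpath $\gamma\zeta\gamma'$ lies in $\mathcal G[z,m]$. The part $\eta$ is nonempty, because the excursion starts below level $m-D$.

After translating their inner parts by $z'-z\le D$ levels, downwards and upwards respectively, both
$$\eta\,\zeta\,\eta'\qquad\text{and}\qquad\eta\,\gamma\,(\gamma\,\zeta\,\gamma')\,\gamma'\,\eta'$$
are paths of $\mathcal G[0,q]$ with the ends of $\rho$. The average of their weights is the weight of $\rho$, so both are heaviest. The first is shorter than $\rho$, a contradiction. Lower excursions are treated by reflecting the levels.

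In the second case, let $\lambda>0$ be the largest circuit mean in $\mathcal G[0,q]$, and subtract $\lambda$ from every arc weight. Translation invariance is preserved, and no positive circuit remains. Choose a nonempty circuit of weight zero with the fewest arcs. The preceding argument applies from each starting point, since $\eta\zeta\eta'$ is nonempty. This circuit is tame, and its original weight is positive. ∎

*Proof of Theorem 3.* Let $q=2h+t$, and let $\mathcal H$ be the right-hand side of (3). Identify its two halves with $\mathcal G[0,h]$ and $\mathcal G[h+t,q]$. Its other arcs are those of $X$ on level $h$, and those of $S_\uparrow(t)$ and $S_\downarrow(t)$ between levels $h$ and $h+t$.

By the definition of $X$, we have the following fact.

(∗) Each path of length $d$ in $\mathcal G(F_\uparrow)$, respectively $\mathcal G(F_\downarrow)$, is realized with the same weight and end indices by a path that rises, respectively descends, by $d$ levels. This path never goes below its lower end, or more than $D$ levels above its upper end.

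Consequently, every arc of $\mathcal H$ is realized by a path of $\mathcal G[0,q]$, and so is every path of $\mathcal H$.

Conversely, say that a path is *covered* if $\mathcal H$ has a path with the same ends and no smaller weight. Paths in either half are covered. So is any path in $\mathcal G[0,h+D]$ whose ends are on levels at most $h$, since its excursions above level $h$ can be replaced by arcs of $X$.

Let $\rho$ be a tame path of $\mathcal G[0,q]$ whose ends lie on levels in $\{0,D,q-D,q\}$. We show that it is covered. Cut it at every visit to level $D$ or $q-D$. Pieces in $\mathcal G[0,D]$ or $\mathcal G[q-D,q]$ are covered. Every other piece lies in $\mathcal G[D,q-D]$ and is of one of three kinds.

1. *Both ends are on the same level.* By tameness, the piece lies in $\mathcal G[D,2D]$ or $\mathcal G[q-2D,q-D]$. It is covered because $2D\le h$.

2. *It goes from level $D$ to level $q-D$.* Cut it at its last visit to each level. This gives $q-2D=2T+t$ segments, each an arc of $I$ followed by a possibly empty upper excursion. By tameness, these excursions have height at most $D$. The weight of the piece is therefore at most the corresponding entry of
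$$F_\uparrow^{2T+t}=F_\uparrow^T\,S_\uparrow(t)\,F_\uparrow^T.$$
By (∗), this entry is the weight of three consecutive parts: a path from level $D$ to level $h$ in $\mathcal G[D,h+D]$, an arc of $S_\uparrow(t)$, and a path in $\mathcal G[h+t,q]$. The middle part is an arc of $\mathcal H$, and the other two are covered.

3. *It goes from level $q-D$ to level $D$.* Cut it at its first visit to each level. Each segment is an upper excursion of height at most $D$ followed by an arc of $P$. The weight is at most the corresponding entry of $F_\downarrow^TS_\downarrow(t)F_\downarrow^T$. By (∗), this entry is the weight of a path in $\mathcal G[h+t,q]$, an arc of $S_\downarrow(t)$, and a path from level $h$ to level $D$ in $\mathcal G[D,h+D]$. Again the piece is covered.

If $\mathcal G[0,q]\in\Gamma$, then $\mathcal H\in\Gamma$, because paths of $\mathcal H$ are realized in $\mathcal G[0,q]$. Lemma 9 and the covering argument show that the transfer matrices agree.

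If $\mathcal G[0,q]\notin\Gamma$, take the positive circuit of Lemma 9. If it visits level $D$ or $q-D$, start it there; it is then covered. It is also covered if it lies below level $D$ or above level $q-D$. In the remaining case, it lies strictly between these levels. Starting it at its lowest level shows that its height is at most $D$. A translate then lies in $\mathcal G[0,D]$, contrary to the hypothesis. Hence $\mathcal H\notin\Gamma$. ∎

*Proof of Theorem 4.* For any block $R$, let $\tilde R$ be the balanced block obtained by replacing both diagonal parts with $R_{00}\oplus R_{11}$. For $q\ge3$, the chains $R^{\circ q}$ and $R\circ\tilde R^{\circ(q-2)}\circ R$ are the same graph.

To preprocess $R$, evaluate $\tilde R^{\circ d}$ for $d=D$, for $d=h$, and for all powers of two up to $2h$. If $\tilde R^{\circ D}$ is consistent, also compute the two circuit selections of Theorem 3. This takes $O(n^\theta\log n)$ operations.

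If $q-2\le2h$, the binary expansion of $q-2$ gives a chain of $O(\log n)$ known blocks equivalent to $R^{\circ q}$. If $q-2>2h$, formula (3) gives such a chain of five blocks. If one of the required chains $\tilde R^{\circ d}$ is inconsistent, so is $R^{\circ q}$, and any inconsistent block can represent it.

For (a), first mark the last mode of $v$, so that it receives the block $\hat R_{v_K}$. This needs $O(g)$ additional rules: the marked versions of $yz$ and $y^q$ are $y\hat z$ and $y^{q-1}\hat y$. Then process the rules in order, recording for each its transfer matrix or its inconsistency. A concatenation costs $O(n^\theta)$ operations and a repetition costs $O(n^\theta\log n)$.

For (b), separate the last job and replace each lot as above. The resulting graph has $O(Jn^2\log n)$ arcs. By [2, Theorem 1.1], single-source shortest paths in a real-weighted digraph with $m$ arcs can be computed in $m^{1+o(1)}$ time with high probability. Negating the weights gives heaviest paths.

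Add a source with zero-weight arcs to all nodes, run this algorithm for its allotted time, and check whether its output solves the inequalities of the chain. The check succeeds with high probability for a consistent chain, and never for an inconsistent one. A second run, from the first node, gives the makespan. ∎

For Theorem 7, we remove the congruences from (2). Let $R$ be balanced, with $R^{\circ2h}$ consistent, and put
$$U=(\langle R^{\circ h}\rangle_{11}\oplus X)^*,\qquad V=\langle R^{\circ h}\rangle_{00}.$$
The matrix $U$ contains the largest path weights from level $h$ to itself in $\mathcal G[0,h+D]$. The matrix $V$ contains those from level $0$ to itself in $\mathcal G[0,h]$. Both have zero diagonal and equal their own Kleene stars.

For real $\tau$, define
$$\bar S(\tau)_{c_u(r),\,u}=w_u(r)+(\tau-r)\mu_u\qquad\text{for all }r\in[\![0,\ell_u-1]\!],$$
with all other entries $-\infty$. Applying this to both circuit selections, set
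$$N(\tau)=\begin{bmatrix}U&\bar S_\downarrow(\tau)\\\bar S_\uparrow(\tau)&V\end{bmatrix}.$$
Every finite entry of $N(\tau)$ is affine in $\tau$.

**Proposition 10.** *Let $\tau\ge2n$ be an integer.*

*(i) If $\mathcal G(N(\tau))\in\Gamma$, then $R^{\circ(2h+\tau)}$ is consistent.*

*(ii) If $\mathcal G(N(\tau))\notin\Gamma$, then $R^{\circ(2h+\tau+2n)}$ is inconsistent.*

*Proof.* (i) Consider $\mathcal H$ for $t=\tau$. Since $\mathcal G[0,h+D]\in\Gamma$, a positive circuit of $\mathcal H$ must cross between the two halves. Its crossing arcs are also arcs of $\mathcal G(N(\tau))$, and the weights of the portions between them are bounded by entries of $U$ and $V$. It would thus give a positive circuit of $\mathcal G(N(\tau))$. Theorem 3 now gives (i).

(ii) Take a circuit of $\mathcal G(N(\tau))$ of positive weight. After merging consecutive arcs of $U$ or $V$, and inserting zero loops where necessary, it consists of crossing arcs $e_1,\dots,e_m$, each followed by one *turn*. Here $m\geq2$ is even. For odd $j$, the arc $e_j$ is upward and turn $j$ is an arc of $V$. For even $j$, it is downward and turn $j$ is an arc of $U$. Let $w>0$ be the weight of this circuit, and extend all indices periodically.

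Let $\ell_j$, $\mu_j$ and $r_j$ be the circuit length, mean and residue that define $e_j$. By (∗), for every positive integer $d\equiv r_j\pmod{\ell_j}$, the arc $e_j$ can be realized by a path crossing $d$ levels. The weight of this path is that of $e_j$ plus $(d-\tau)\mu_j$.

Put $\varepsilon_0=0$. Successively choose integers $\varepsilon_j$, with $|\varepsilon_j|<n$, such that
$$d_j:=\tau+\varepsilon_{j-1}+\varepsilon_j\equiv r_j\pmod{\ell_j},\qquad\varepsilon_j(\mu_j+\mu_{j+1})\ge0.$$
This is possible because both $[\![0,n-1]\!]$ and $[\![1-n,0]\!]$ contain every residue modulo $\ell_j$. Also, $d_j>0$. Since $\varepsilon_j$ takes finitely many values, there are multiples $j_1<j_2$ of $m$ with $\varepsilon_{j_1}=\varepsilon_{j_2}$.

Place turn $j$ on level $\tau+\varepsilon_j$ for odd $j$, and on level $-\varepsilon_j$ for even $j$. Realize $e_j$ across $d_j$ levels. The crossings and turns with $j_1<j\le j_2$ then form a circuit of the periodic graph. With sums over this range, its weight is
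$$\frac{j_2-j_1}{m}\,w+\sum_j\mu_j(\varepsilon_{j-1}+\varepsilon_j)=\frac{j_2-j_1}{m}\,w+\sum_j\varepsilon_j(\mu_j+\mu_{j+1})>0.$$
Each turn stays within $h$ levels of its ends. Together with (∗), this places the circuit in $\mathcal G[-h-n,\ \tau+h+n]$, a translate of $R^{\circ(2h+\tau+2n)}$. ∎

*Proof of Theorem 7.* Let $R=\tilde R_a$. The sequence $a$ is feasible exactly when $\mathcal G(C_a)\in\Gamma$. For $K\ge2$, the sequence $a^K$ is feasible exactly when $R^{\circ(K-1)}$ is consistent. Feasibility is monotone in $K$. Hence, once $K_{\max}$ is confined to an interval of length $O(n^2)$, bisection with Theorem 4(a) finds it in $O(n^\theta\log^2n)$ operations.

Test the consistency of $R^{\circ2h}$, and then test $\mathcal G(N(2n))\in\Gamma$. If the first test fails, $K_{\max}\le2h$. If the second fails, $K_{\max}\le2h+4n$ by Proposition 10(ii).

Suppose that both succeed. Since circuit weights are affine in $\tau$, the set
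$$\{\tau\ge2n:\ \mathcal G(N(\tau))\in\Gamma\}$$
is a closed interval starting at $2n$. It is unbounded exactly when no circuit has positive slope. This is one more test of membership in $\Gamma$, on the matrix of slopes of the finite entries. By Proposition 10, the interval is unbounded exactly when $K_{\max}=\infty$. This proves the first assertion.

If the interval is $[2n,\tau^*]$, we find $\tau^*$ by parametric search [13]. Square $N(\tau)$ repeatedly, maintaining an interval $[\tau_1,\tau_2)$ that contains $\tau^*$ and on which all finite entries of the current power are affine. Initially, this interval is $[2n,\infty)$.

For each squaring, compute the $4n^2$ upper envelopes of at most $2n$ lines, and sort their breakpoints inside the current interval. Locate $\tau^*$ among these points by bisection, using the fact that $\tau\le\tau^*$ if and only if $\mathcal G(N(\tau))\in\Gamma$. One squaring costs $O(n^3\log n)$ operations.

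After $\lceil\log_2 2n\rceil$ squarings, the diagonal entries are affine on $[\tau_1,\tau_2)$. Since $N(\tau)$ has zero diagonal, they all vanish exactly when $\tau\le\tau^*$. An affine function that vanishes at two points vanishes identically, so $\tau^*=\tau_1$.

By Proposition 10, $R^{\circ(2h+\lfloor\tau^*\rfloor)}$ is consistent and $R^{\circ(2h+\lfloor\tau^*\rfloor+2n+1)}$ is not. A final bisection gives $K_{\max}$, for a total of $O(n^3\log^2n)$ operations. ∎

## References

[1] D. Zorzenon, N. Zaiets, J. Raisch. Switched max-plus linear-dual inequalities for makespan minimization: the case study of an industrial bakery shop. arXiv:2211.07601, 2022.

[2] I. M. Hair, G. Z. Li, J. Li, J. Zhang. Bellman-Ford in almost-linear time. arXiv:2607.19346, 2026.

[3] M. Bozga, R. Iosif, F. Konečný. Deciding conditional termination. *Logical Methods in Computer Science* 10(3), 2014.

[4] F. Konečný. PTIME computation of transitive closures of octagonal relations. arXiv:1402.2102, 2014.

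[5] K. Nachtigall. Powers of matrices over an extremal algebra with applications to periodic graphs. *Mathematical Methods of Operations Research* 46, 1997.

[6] S. Sergeev, H. Schneider. CSR expansions of matrix powers in max algebra. *Transactions of the AMS* 364, 2012.

[7] S. Almagor, I. Jecker, F. Mazowiecki, Ł. Orlikowski, D. Purser, H. Sinclair-Banks. Representing one letter weighted automata over the tropical semiring. arXiv:2606.26038, 2026.

[8] Y. Nishida. Algorithm for the CSR expansion of max-plus matrices using the characteristic polynomial. arXiv:2311.03844, 2023.

[9] D. Zorzenon, J. Balun, J. Raisch. Weak consistency of P-time event graphs. arXiv:2206.00478, 2022.

[10] D. Zorzenon, J. Raisch. Infinite precedence graphs for consistency verification in P-time event graphs. arXiv:2504.05056, 2025.

[11] M. Hartmann, C. Arguelles. Transience bounds for long walks. *Mathematics of Operations Research* 24, 1999.

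[12] A. Karczmarz, P. Sankowski. A deterministic parallel APSP algorithm and its applications. arXiv:2101.02311, 2021.

[13] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM* 30, 1983.

[14] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[15] T. M. Chan, R. Itakura, Z. Ma, Y. Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012, 2026.

[16] I. Barouch Essayag, A. L. Zabokritskiy. Faster deterministic all-pairs shortest paths with real edge weights. arXiv:2611.17215, 2026.

[17] P. Butkovič. *Max-linear Systems: Theory and Algorithms*. Springer, 2010.

[18] T. Kociumaka, A. Polak. Bellman–Ford is optimal for shortest hop-bounded paths. *European Symposium on Algorithms*, 2023.
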